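# Convex Sets of Probabilities and Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of probability measures determines an algebraic conditional plausibility measure, and so may or may not be compatible with a Bayesian network. For every network on binary variables, the largest dimension of a compatible *convex* set that rules out no world is determined exactly. It is given by a recursion on the dag, and lies between $2^k$ and $2^{k+1}-1$, where $k$ is the largest number of parents of a node, however many nodes there are. Computing it is shown to be NP-hard. If worlds may be ruled out, the dimension is controlled by the number of ancestors rather than the number of parents.

## 1 INTRODUCTION

Levi [1980] and Walley [1991] advocate representing uncertainty by a convex set of probability measures. Halpern [2000] shows that any set $\mathcal P$ of probability measures determines an algebraic conditional plausibility measure $\mathrm{Pl}_{\mathcal P}$, to which Bayesian networks can be applied. He declines to assume convexity, on the strength of an example: two tosses of a coin of unknown bias cease to be independent when $\mathcal P$ is replaced by its convex hull. Yet some convex sets do have independencies. The example leaves open how much is lost by insisting on both.

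This suggests the question "How imprecise can a convex set of probabilities be, if it is compatible with a given Bayesian network?" I measure imprecision by affine dimension, that is, by the number of linear parameters left undetermined. Without convexity there is no restriction: the positive product measures on $n$ binary variables are compatible with every network, and span the full dimension $2^n-1$.

The conflict between mixing and independence has been studied since Yule [1903], whose identity for a mixture of two product measures is the starting point here. Lehrer and Wagner [1983], Genest and Wagner [1987], and Pennock and Wellman [1999] prove that no pooling rule of various natural kinds always preserves independence; the last of these papers treats Bayesian networks. Credal networks [Cozman 2000] avoid the conflict by not requiring every measure in the set to have the independencies; see [Cozman 2012] for a survey. Two geometric results are closer to the present question. Montúfar [2013] studies faces of the probability simplex that lie in the closure of an exponential family. Ilten and Zotine [2017] describe the linear subspaces of toric varieties, which include the models of networks in which the parents of each node are pairwise adjacent. Already for $X_1\to X_3\leftarrow X_2$, however, the model is not defined by binomials in the probabilities of worlds. I know of no earlier answer for general networks, even up to a constant factor.

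The main result is an exact answer. For a set $S$ of nodes in a network on binary variables, let $d(\emptyset)=0$ and
$$d(S)=\max_{i\in S}\left(2^{|S\cap \mathrm{Par}(i)|}+d(S\cap \mathrm{Par}(i))\right).$$
Among compatible convex sets that rule out no world, the largest dimension is the value of $d$ on the set of all nodes. Thus a Markov chain on $n\ge2$ variables has $2n-1$ parameters, but a convex set of such chains has at most three. The analogous formula holds when every variable has at least three values. For networks that mix binary and nonbinary variables, I determine the answer only to within a factor of two.

Section 2 reviews the definitions. Section 3 derives a local consequence of convexity, and from it two coarse bounds, one of which allows worlds to be ruled out. Section 4 states the main theorem, constructs the extremal sets, and considers complexity. The upper bound is proved in Section 5, and Section 6 concludes.

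## 2 SETS OF PROBABILITIES AND COMPATIBILITY

Let $X_1,\ldots,X_n$ be variables, where $X_i$ takes the values $0,\ldots,r_i-1$ and $r_i\ge 2$. A *world* assigns a value to each variable, and $W$ is the set of worlds. Let $N=\{1,\ldots,n\}$, and for $S\subseteq N$ let $R(S)=\prod_{i\in S}r_i$. A *cell* with *scope* $S$ is a set obtained by fixing the values of the variables in $S$. It contains a fraction $1/R(S)$ of the worlds.

Throughout, $G$ is a dag on $N$, numbered so that parents precede their children. I write $\mathrm{Par}(i)$ for the parents of $i$, $\mathrm{Fam}(i)$ for $\mathrm{Par}(i)\cup\{i\}$, and $\mathrm{Anc}(i)$ for the ancestors of $i$ together with $i$. A probability measure is *Markov* for $G$ if it is a product of conditional probability tables, one for each variable given its parents. Equivalently, each variable is independent of its nondescendants given its parents [Lauritzen et al. 1990].

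Let $\mathcal P$ be a nonempty set of probability measures on $W$. In Halpern's construction, $\mathrm{Pl}_{\mathcal P}(U|V)$ is defined whenever $\mu(V)>0$ for some $\mu\in\mathcal P$. It is the function that sends $\mu$ to $\mu(U|V)$, or to a special symbol $*$ if $\mu(V)=0$. All functions with values in $\{0,*\}$ are identified with $\bot$, and all those with values in $\{1,*\}$ with $\top$. Events $U$ and $V$ are *independent given* $V'$ if each of the equations
$$\mathrm{Pl}_{\mathcal P}(U|V\cap V')=\mathrm{Pl}_{\mathcal P}(U|V'),\qquad \mathrm{Pl}_{\mathcal P}(V|U\cap V')=\mathrm{Pl}_{\mathcal P}(V|V')$$
holds whenever its left side is defined. Variables are independent if this holds for all their values.

**Definition 2.1:** $\mathcal P$ is *compatible* with $G$ if, with respect to $\mathrm{Pl}_{\mathcal P}$, each variable is independent of its nondescendants given its parents. $\mathcal P$ is *regular* if $\mathrm{Pl}_{\mathcal P}(\{w\}|W)\ne\bot$ for all $w\in W$. The dimension of the affine hull of $\mathcal P$ is denoted $\dim\mathcal P$. ∎

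Regularity says that each world has positive probability according to some measure in $\mathcal P$. Individual measures may still have zeros.

**Lemma 2.2:** *If $\mathcal P$ is compatible with $G$, then every $\mu\in\mathcal P$ is Markov for $G$. The converse holds if all measures in $\mathcal P$ have the same support.*

**Proof:** If $\mathrm{Pl}_{\mathcal P}(U|V\cap V')=\mathrm{Pl}_{\mathcal P}(U|V')$ and $\mu(V\cap V')>0$, then $\mu(U|V\cap V')=\mu(U|V')$, whether the common plausibility is $\bot$, $\top$, or some other function. If the supports agree, then $*$ never occurs, so two plausibilities are equal exactly when they agree at every $\mu$. ∎

## 3 CONVEXITY AND INDEPENDENCE

Suppose that $\mathcal P$ is convex and compatible with $G$. Let $W^+$ be the union of the supports of its members. Averaging finitely many members gives some $\nu\in\mathcal P$ with support $W^+$. The set $\mathcal Q=\{(\mu+\nu)/2:\mu\in\mathcal P\}$ is a convex subset of $\mathcal P$ of the same dimension. It contains $\nu$, and all its members have support $W^+$.

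For $w\in W^+$, define the vector
$$\varphi(w)=\bigl(\mu(w)/\nu(w)\bigr)_{\mu\in\mathcal Q}.$$
This is the plausibility of $w$ according to $\mathcal Q$, rescaled. The *rank* of a vector-valued function is the dimension of the linear span of its values. Since row rank equals column rank, and probability measures lie in a hyperplane that misses the origin,
$$\operatorname{rank}\varphi=\dim\mathcal P+1. \tag{1}$$

Let $\varphi_i(x_1,\ldots,x_i)$ be the expectation of $\varphi$ with respect to $\nu$, conditional on the values of the first $i$ variables. Its $\mu$-component is $\mu(x_1,\ldots,x_i)/\nu(x_1,\ldots,x_i)$. I write a setting of the first $i$ variables as $(b,y,a)$, where $b$ is the setting of the parents of $i$, $y$ is the setting of the other variables preceding $i$, and $a$ is the value of $X_i$.

**Lemma 3.1:** *For each $i$ and each $b$ with $\nu(b)>0$, at least one of the following holds on the settings $(b,y,a)$ of positive probability.*

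A1. *For each $y$, $\varphi_i(b,y,a)$ does not depend on $a$.*

A2. *For each $a$, $\varphi_i(b,y,a)$ does not depend on $y$.*

**Proof:** Let $\mu,\mu'\in\mathcal Q$, and let $\bar\mu$ be their midpoint. Then $\bar\mu(\cdot|b)=\lambda\mu(\cdot|b)+(1-\lambda)\mu'(\cdot|b)$ for some $0<\lambda<1$. All three measures are Markov, so expanding gives Yule's identity
$$0=\bar\mu(y,a|b)-\bar\mu(y|b)\bar\mu(a|b)=\lambda(1-\lambda)\bigl(\mu(y|b)-\mu'(y|b)\bigr)\bigl(\mu(a|b)-\mu'(a|b)\bigr)$$
for all $y$ and $a$. Hence, given $b$, any two members of $\mathcal Q$ agree on the distribution of $a$ or on the distribution of $y$.

If two equivalence relations together relate every pair, one of them relates every pair. Indeed, if the first has several classes, then elements of different classes are related by the second, and transitivity does the rest. So either $\mu(a|b)=\nu(a|b)$ for all $\mu$ and $a$, or $\mu(y|b)=\nu(y|b)$ for all $\mu$ and $y$. The $\mu$-component of $\varphi_i(b,y,a)$ is $\mu(b,y)/\nu(b,y)$ in the first case and $\mu(b,a)/\nu(b,a)$ in the second. ∎

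**Theorem 3.2:** *If $\mathcal P$ is convex and compatible with $G$, then $\dim\mathcal P<\max_i R(\mathrm{Anc}(i))$. If $\mathcal P$ is also regular, then $\dim\mathcal P<\max_iR(\mathrm{Fam}(i))$.*

**Proof:** We may assume that $\varphi$ is not constant. By (1), it suffices to bound the number of extreme points of the convex hull of $\varphi(W^+)$ by the maximum in question.

Let $e=\varphi(w)$ be an extreme point. If A1 holds at $i$ for the parent setting given by $w$, then $\varphi_i(w)=\varphi_{i-1}(w)$. This cannot happen for all $i$, since $e$ would then be the mean of $\varphi$. Let $i$ be the last index at which A1 fails, and let $C_e$ be the cell with scope $\mathrm{Fam}(i)$ that contains $w$. Then $\varphi_i(w)=e$, so A2 gives $\varphi_i=e$ throughout $C_e\cap W^+$. Each value of $\varphi_i$ is an average of values of $\varphi$ with positive weights, and $e$ is extreme. Therefore $\varphi=e$ throughout $C_e\cap W^+$. It follows that the sets $C_e\cap W^+$ are pairwise disjoint.

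If $W^+=W$, each of them contains a fraction at least $1/\max_iR(\mathrm{Fam}(i))$ of the worlds, which proves the second claim. In general, replace each row of each table for $\nu$ by the uniform distribution on the support of that row. The resulting measure has support $W^+$. It gives probability at least $1/R(\mathrm{Anc}(i))$ to the set of worlds that agree with $w$ on $\mathrm{Anc}(i)$, and hence to $C_e$. This proves the first claim. ∎

The second bound does require regularity.

**Example 3.3:** Let $G$ be the chain $X_1\to\cdots\to X_n$, with binary variables. Let $\mathcal P$ consist of all measures whose support is exactly $\{1^j0^{n-j}:0\le j\le n\}$. Given $X_i=1$, all earlier variables are $1$; given $X_i=0$, all later variables are $0$. So each of these measures is Markov. By Lemma 2.2, $\mathcal P$ is a compatible convex set of dimension $n$, although no node has more than one parent. (The support is an *S-set* in the sense of Montúfar [2013].) ∎

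## 4 THE MAXIMUM DIMENSION

**Definition 4.1:** Let $d(\emptyset)=0$, and for nonempty $S\subseteq N$ let
$$d(S)=\max_{i\in S}\bigl((r_i-1)R(S\cap\mathrm{Par}(i))+d(S\cap\mathrm{Par}(i))\bigr).$$
Write $d(G)$ for $d(N)$. ∎

Induction on $|S|$ shows that $d$ is monotone under inclusion and that $d(S)<R(S)$.

To unwind the recursion, call $i_1,\ldots,i_h$ a *descent* if, with $S_0=N$ and $S_j=S_{j-1}\cap\mathrm{Par}(i_j)$, we have $i_j\in S_{j-1}$ for all $j$ and $S_h=\emptyset$. The *value* of the descent is $\sum_j(r_{i_j}-1)R(S_j)$. Then $d(G)$ is the largest value of a descent.

**Theorem 4.2:** *Suppose that all variables are binary, or that none is. Then the largest dimension of a regular convex set compatible with $G$ is $d(G)$.*

For example, suppose that the variables are binary and that the largest number of parents is $k\ge1$. If $G$ is a polytree, then $d(G)=2^k+1$. If the parents of each node are pairwise adjacent, then $d(G)=2^{k+1}-1$.

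The lower bound needs no assumption about the ranges.

**Proposition 4.3:** *There is a convex set of strictly positive measures that is compatible with $G$ and has dimension $d(G)$.*

**Proof:** Take a descent of value $d(G)$. For each $j$, let $f_j$ range over the real functions of the variables in $S_j\cup\{i_j\}$ whose sum over the values of $X_{i_j}$ is identically zero. These form a space of dimension $(r_{i_j}-1)R(S_j)$. Let $\mathcal P$ consist of all strictly positive functions of the form
$$\mu=(1+f_1+\cdots+f_h)/R(N).$$
This is a convex set of probability measures.

The marginal of $\mu$ on the first $i$ variables is $F_i/R(\{1,\ldots,i\})$, where $F_i=1+\sum_{j:\,i_j\le i}f_j$. So $\mu$ determines each $f_j$. Since all sufficiently small $f_j$ are allowed, $\dim\mathcal P=d(G)$.

The conditional probability of $X_i$ given the preceding variables is $F_i/(r_iF_{i-1})$. If $i$ is not in the descent, this is $1/r_i$. If $i=i_j$, it involves only $f_j,\ldots,f_h$, and hence only variables in $S_j\cup\{i_j\}\subseteq\mathrm{Fam}(i)$. Thus $\mu$ is Markov, and Lemma 2.2 applies. ∎

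Since $d(G)\ge\frac12\max_iR(\mathrm{Fam}(i))$, Theorem 3.2 and Proposition 4.3 already determine the maximum to within a factor of two for arbitrary ranges. They also say when it stays bounded.

**Corollary 4.4:** *For a family of dags on binary variables, the compatible regular convex sets have bounded dimension iff the number of parents of a node is bounded. The compatible convex sets have bounded dimension iff the number of ancestors of a node is bounded.*

**Proof:** Only the necessity of bounding the ancestors remains to be shown. If their number is unbounded, then so is either the number of parents or the length of a directed path. In the first case use Proposition 4.3. In the second, use Example 3.3 along the path, with all other variables constant. ∎

For binary variables, the numbers $|S_1|>\cdots>|S_h|$ are the positions of the 1's in the binary expansion of the value of a descent. The leading digit of $d(G)$ is therefore easy to find. The remaining digits are not.

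**Proposition 4.5:** *Given a dag $G$ on binary variables and an integer $D$, it is NP-complete to decide whether $d(G)\ge D$.*

**Proof:** A descent is a certificate. For hardness, take a 3-CNF formula with $s\ge1$ propositional variables and $t$ clauses. The dag has $2s$ roots, called *markers*, one for each literal, and groups of nodes $H_1,\ldots,H_{s+t}$. For $j\le s$, $H_j$ has two nodes, labeled by the two literals of the $j$th variable. The group $H_{s+j}$ has three nodes, labeled by the literals of the $j$th clause. The parents of a node in $H_j$ are all nodes in later groups, and all markers except the one for its own label. Let
$$k_j=\sum_{l>j}|H_l|+2s-\min(j,s),\qquad D=1+\sum_{j=1}^{s+t}2^{k_j}.$$

Given a satisfying assignment, choose a node with a true label from each group in turn, and then a remaining marker. This descent has value $D$.

Conversely, take a descent of value at least $D$. I show by induction on $j\le s+t$ that $i_j\in H_j$ and $|S_j|=k_j$. Given this for smaller indices, comparison of binary expansions forces $|S_j|\ge k_j$. Choosing a marker, or a node in a later group, would give $|S_j|<k_j$. So $i_j\in H_j$. If $j\le s$, this choice removes a new marker, and $|S_j|=k_j$. If $j>s$, then $|S_j|\le k_j$, with equality only if the marker for the label of $i_j$ has already been removed. Hence the labels of $i_1,\ldots,i_s$ form an assignment that satisfies every clause. ∎

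## 5 THE UPPER BOUND

The sets in Proposition 4.3 vary only within one family, but a compatible convex set need not look like this. In $X_2\leftarrow X_1\to X_3$, we can vary the probability of $X_2$ given $X_1=0$ and, separately, that of $X_3$ given $X_1=1$. Reweighting a fixed Markov chain by arbitrary positive functions of its last two variables gives a convex set in which, typically, every table varies. So the upper bound cannot be proved by counting the rows that vary.

Instead I eliminate the variables one at a time, keeping track of cells on which $\varphi$ has a fixed direction. Each cell carries a budget, which pays for the dimensions lost at each step. Throughout this section, either all variables are binary or none is.

**Lemma 5.1:** *There is a function $\rho$ on the subsets of $N$ with the following properties.*

P1. *$\rho$ is monotone, $\rho(\emptyset)=1$, and $\rho(N)=d(G)+1$.*

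P2. *If $i\in S$ and $T=S\cap\mathrm{Par}(i)$, then $\rho(S)\ge(r_i-1)R(T)+\min(R(T),\rho(T))$.*

P3. *If the variables are binary and $\rho(S')>\rho(S)$, then $\rho(S')\ge R(S)$.*

**Proof:** If no variable is binary, take $\rho=1+d$.

In the binary case, let $e_k=d(G)\bmod 2^k$. This sequence is nondecreasing, with $e_0=0$ and $e_n=d(G)$. Let $k(S)$ be the least $k\ge|S|$ such that $e_k\ge d(S)$, and put $\rho(S)=1+e_{k(S)}$. Since $d$ is monotone, so is $k(S)$, and P1 follows.

If $\rho(S')>\rho(S)$, then $k(S')>k(S)$, and the difference $\rho(S')-\rho(S)$ is a positive multiple of $2^{k(S)}\ge R(S)$. This gives P3.

For P2, let $t=|T|$. Then $t<k(S)$ and $e_{k(S)}\ge d(S)\ge2^t+d(T)$. If $e_{k(S)}\ge2^{t+1}$, we are done. Otherwise $e_{k(S)}=2^t+e_t$, so $e_t\ge d(T)$. Thus $k(T)=t$ and $\rho(S)=2^t+\rho(T)$. ∎

Define $\operatorname{cost}(S)=\rho(S)/R(S)$. The cost of a cell is the cost of its scope, and the cost of a collection of cells is the sum of their costs.

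Fix a strictly positive measure $\nu$ on $W$, and let $W_m$ be the set of settings of the first $m$ variables. For a function $\varphi$ from $W_m$ to a real vector space, define $\varphi_i$ by conditional expectation, as in Section 3. Call $\varphi$ *admissible* if A1 or A2 holds for every $i\le m$ and every $b$. Admissibility is preserved by composing with a linear map, and by passing from $\varphi$ to $\varphi_{m-1}$.

Put two points at which $\varphi\ne0$ in the same *class* if their values are positive multiples of each other. (Ilten and Zotine [2017] group points in a similar way in the toric case.)

**Proposition 5.2:** *Let $\varphi$ be admissible on $W_m$, and let each of its classes be partitioned into cells. Then $\operatorname{rank}\varphi$ is at most the total cost of these cells.*

Theorem 4.2 follows. If $\mathcal P$ is regular, convex, and compatible, then the function $\varphi$ of Section 3 is admissible by Lemma 3.1. The partition of $W$ into single worlds has cost $\rho(N)=d(G)+1$. So (1) gives $\dim\mathcal P\le d(G)$.

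The proof of Proposition 5.2 rests on an analysis of a single class. Fix $\varphi$ and the partitions, suppose that $m\ge1$, and let $r=r_m$. Write points of $W_m$ as $(b,y,a)$, and write $\operatorname{cost}(K)$ for the cost of the partition of a class $K$.

Call $b$ *active* if, for some $y$, the $r$ vectors $\varphi(b,y,a)$ are not all positive multiples of one another. Then A1 fails at $b$, so A2 holds, and these vectors are the same for every $y$. A value $a$ is *exposed* for $K$ if $(b,y,a)\in K$ for some active $b$ and some (hence every) $y$.

A cell is *free* if $m$ is not in its scope, and is at *level* $a$ if it fixes $X_m=a$. A cell $C$ at level $a$ has the form $B(C)\times Y(C)\times\{a\}$, where $B(C)$ is a set of settings $b$ and $Y(C)$ is a set of settings $y$. Say that $C$ *lies over* $y$ if $y\in Y(C)$. The *width* of $C$ is the fraction of settings $y$ over which it lies. If $C$ has scope $S$ and $T=S\cap\mathrm{Par}(m)$, its *weight* is $\rho(S)/(rR(T))$.

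Cost is width times weight. So the cost of any collection of nonfree cells is the average, over $y$, of the total weight of those lying over $y$. By P2, the weight of $C$ is at least
$$\theta(T)=1-\frac1r+\frac{\min(1,\operatorname{cost}(T))}{r},\qquad\text{and}\qquad\frac12\le\theta(T)\le1. \tag{2}$$

A free cell contained in a class has no point with $b$ active. Therefore, if $a$ is exposed for $K$, a cell of $K$ at level $a$ lies over every $y$. In particular, a class with two exposed values has cost at least $1$.

**Lemma 5.3:** *Suppose that $0$ is the only value exposed for $K$ and that $\operatorname{cost}(K)<1$. Let $A$ be the set of active $b$ such that $(b,y,0)\in K$. Then $A$ is obtained by fixing the variables in some $T^*\subseteq\mathrm{Par}(m)$. Moreover, the nonfree cells of $K$ at levels other than $1$ have total cost at least*
$$1-\frac1r+\frac{\operatorname{cost}(T^*)}{r}.$$

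**Proof:** All cells in this proof belong to the partition of $K$. Let $U_a(y)$ be the union of the pairwise disjoint sets $B(C)$, as $C$ ranges over the cells at level $a$ that lie over $y$. If $b$ is not active, then either all of the $r$ points $(b,y,a)$ are in $K$ or none is, and if one is in a free cell then all are. Hence
$$U_0(y)=A\sqcup U_1(y),\qquad U_a(y)=U_1(y)\quad\text{for }a\ge1. \tag{3}$$

Since $\operatorname{cost}(K)<1$ and each weight is at least $1/2$, there is some $y$ over which at most one nonfree cell lies. Since $A\neq\emptyset$, (3) shows that there is exactly one, say $C$, and that $B(C)=A$. This gives $T^*$.

Let $\theta=\theta(T^*)$. Call the nonfree cells at levels other than $1$ the *paying* cells, and let $L$ be their total cost. It suffices to prove that $L\ge\theta$, for then $\theta<1$, so the minimum in (2) is $\operatorname{cost}(T^*)$.

Call $y$ *short* if the paying cells over $y$ have total weight less than $\theta$. If no $y$ is short, we are done. Over a short $y$ there is exactly one paying cell $C_y$. It is at level $0$, and $B(C_y)=U_0(y)$. By (2), $B(C_y)\ne A$, so $U_1(y)\ne\emptyset$. If $r\ge3$, then (3) gives a second paying cell over $y$, at level $2$, which is impossible. We may therefore assume that the variables are binary and that a fraction $f>0$ of the settings $y$ are short.

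Let $y$ be short, let $S$ be the scope of $C_y$, and let $T=S\cap\mathrm{Par}(m)$. The weight of $C_y$ is less than $1$, so $\rho(S)<2R(T)$. By (3), the sets $B(C')$ for the cells $C'$ at level $1$ over $y$ partition $B(C_y)-A$. This is at least half of $B(C_y)$, since $A$ is obtained from $B(C_y)$ by fixing further variables. Let such a cell $C'$ have scope $S'$, and let $T'=S'\cap\mathrm{Par}(m)$. Since $B(C')$ is properly contained in $B(C_y)$, P2 gives
$$\rho(S')\ge R(T')\ge2R(T)>\rho(S).$$
By P3, $\rho(S')\ge R(S)$. So the cells at level $1$ over $y$ have total weight at least
$$\frac{R(S)}2\sum_{C'}\frac1{R(T')}\ \ge\ \frac{R(S)}{4R(T)}\ =\ \frac1{2\operatorname{width}(C_y)}.$$

Let $C^*$ be a widest cell among the cells $C_y$, and let $\omega$ be its width. By the last inequality, the cells at level $1$ have total cost $L'\ge f/(2\omega)$. Since $L\ge1/2$ and $L+L'<1$, it follows that $f<\omega$.

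The weight of $C^*$ is less than $\theta$. So over each $y\in Y(C^*)$ that is not short there is a second paying cell, and the paying cells have total weight at least $1$. Such settings make up a fraction at least $\omega-f$. The paying weight is at least $1/2$ over each short setting, and at least $\theta$ over all the others. Putting $g=f/(2\omega)-(1-\theta)$, we get
$$L\ \ge\ \frac f2+(\omega-f)+(1-\omega)\theta\ =\ \theta-\omega g,\qquad L'\ \ge\ 1-\theta+g.$$
Thus $1>L+L'\ge1+(1-\omega)g$. It follows that $g<0$, and so $L>\theta$. ∎

**Proof of Proposition 5.2:** The proof is by induction on $m$. If $m=0$, there is one point, and the cell consisting of it has cost $1$.

Suppose that $m\ge1$. A class is of *type 0* if it has no exposed value, of *type 1* if it has exactly one and its cost is less than $1$, and of *type 2* otherwise. As observed above, a class of type 2 has cost at least $1$.

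Choose a value $z$ of $X_m$ uniformly at random. *Discard* every class of type 2, and every class of type 1 whose exposed value is not $z$. Let $M$ be the span of the values of $\varphi$ on the discarded classes. Then $\dim M$ is at most the number of discarded classes. Let $\psi$ be $\varphi_{m-1}$ taken modulo $M$; this function is admissible on $W_{m-1}$.

If $b$ is active and $a\ne z$, then $\varphi(b,y,a)\in M$. If $b$ is not active, then $\varphi(b,y,a)$ is a positive multiple of $\varphi(b,y,z)$. Since $\nu$ is strictly positive, in both cases $\psi(b,y)$ is a positive multiple of $\varphi(b,y,z)$ modulo $M$, and every $\varphi(b,y,a)$ is a multiple of $\psi(b,y)$ modulo $M$. Therefore
$$\operatorname{rank}\varphi\le\dim M+\operatorname{rank}\psi. \tag{4}$$

For a class $K$, let $K_a=\{(b,y):(b,y,a)\in K\}$. The sets $K_z$, for the classes $K$ that are not discarded, are disjoint and cover the points where $\psi\ne0$. Each of them either lies in one class of $\psi$, or is a set on which $\psi$ vanishes and can be ignored.

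Now *charge* each discarded class $1$, and charge each other class $K$ the cost of a partition of $K_z$ into cells, chosen as below. By (4) and the induction hypothesis, $\operatorname{rank}\varphi$ is at most the total charge, whatever $z$ is. So it suffices to show that the expected charge to each class $K$ is at most $\operatorname{cost}(K)$. This is immediate for type 2.

For the other types, note that the partition of $K$ induces a partition of each $K_a$, obtained by deleting the last coordinate from the free cells and from the cells at level $a$. This leaves the cost of a free cell unchanged. By P1, it multiplies the cost of a cell at level $a$ by at most $r$.

If $K$ is of type 0, use the induced partition of $K_z$. Each nonfree cell is used with probability $1/r$, so the expected charge is at most $\operatorname{cost}(K)$.

If $K$ is of type 1, name the values so that its exposed value is $0$, and take $A$ and $T^*$ from Lemma 5.3. With probability $1-1/r$, the class is discarded. Otherwise $z=0$, and $K_0$ is the disjoint union of $K_1$ and the cell $\{(b,y):b\in A\}$, which has scope $T^*$. Use this cell together with the induced partition of $K_1$. If $L'$ is the cost of the cells of $K$ at level $1$, and $L''$ is the cost of its free cells, then the expected charge is at most
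$$1-\frac1r+\frac1r\bigl(\operatorname{cost}(T^*)+rL'+L''\bigr)\ \le\ \left(1-\frac1r+\frac{\operatorname{cost}(T^*)}r\right)+L'+L''.$$
By Lemma 5.3, the remaining cells of $K$ cover the term in parentheses. So the expected charge is at most $\operatorname{cost}(K)$. ∎

## 6 CONCLUSION

Halpern's reservation about convexity can thus be made quantitative. A regular convex set compatible with a Bayesian network has fewer degrees of freedom than the largest family has settings, and for binary variables the best possible number is exactly $d(G)$. In particular, if a regular set has dimension greater than $d(G)$, passing to its convex hull must violate one of the independencies asserted by $G$. Adding variables to a network with boundedly many parents per node can raise the dimension without bound only if worlds are ruled out.

Two exact values remain open. For networks that mix binary and nonbinary variables, I have shown only that the maximum is at least $d(G)$ and less than $2d(G)$; the proof of Lemma 5.3 uses either a third value or property P3, and neither need be available. For sets that are not regular, Corollary 4.4 says when the dimension is bounded, but does not give its maximum.
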